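# Hidden Degree Four Can Make Level-Order Tree Kernels #P-Hard: Two Dichotomies for Weighted Mapping Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitionable kernels extend the product kernel inside a mapping kernel. They can be computed by dynamic programming when the mapping system decomposes into unions and concatenations. We determine how far this assumption can be relaxed, for rational-valued partitionable kernels over a finite alphabet. Up to hidden degree three, polynomial time is guaranteed whenever the system lists its mappings along one linear order and its product sum is computable in polynomial time. At hidden degree four this fails unless FP = #P: a positive definite kernel makes the subforest and subtree kernels #P-hard when vertices are listed in level order and a decay factor is part of the input. When the input includes weights on vertex pairs, we classify every such partitionable kernel for both level-order systems. The subforest kernel is computable in polynomial time if the matrices of the letters are simultaneously triangularizable, and is #P-hard otherwise. The subtree kernel is computable in polynomial time if every letter has rank at most one in every irreducible representation, and is #P-hard otherwise.

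## 1. Introduction

A kernel for structured data is useful only if we can compute it. The mapping kernel (Shin & Kuboyama, 2008), which generalizes the convolution kernel (Haussler, 1999), has the form

$$K(x,y)=\sum_{(\boldsymbol x',\boldsymbol y')\in M_{x,y}}\kappa(\boldsymbol x',\boldsymbol y').$$

The sum usually has exponentially many terms. Its cost depends on both the mapping system $M$ and the inner kernel $\kappa$, for which the classical choice is a product of character-wise kernels.

Shin (2011) enlarged this choice to the *partitionable kernels*. They are graded by a *hidden degree*, and degree one gives the product kernels. If $M$ is *pretty decomposable*, that is, built from smaller instances by unions and concatenations, every partitionable kernel leads to recurrence formulas. Shin (2013) classified degree two, estimated that degree $h$ costs about $h$ times as much as degree one, and proposed degree three as the next target.

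The estimate compares a kernel with the product kernel, but the theorem behind it assumes decomposability. Is this assumption needed? Can we use any partitionable kernel wherever the product kernel is easy, at least if we allow polynomial overhead?

The question already arises for the system in the experiments of Shin (2013), the pairs of isomorphic subforests of two ordered trees. To feed a forest to a string kernel, we must list its vertices. Kernels of degree at most two ignore the order of the list, but kernels of higher degree need not. Preorder follows the recursive structure of a forest, and every partitionable kernel is then easy. Level order interleaves the subtrees.

Our main theorem (Theorem 1) answers the question for every fixed rational-valued partitionable kernel over a finite alphabet, with weights on pairs of components included in the input. Such a kernel multiplies one matrix per letter, and two numbers decide its complexity. The *block size* $r$ is the largest dimension of an irreducible block of these matrices. The *letter rank* $s\le r$ is the largest rank of a letter in such a block.

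*Table 1. Complexity of weighted mapping kernels. Tractable ordered systems are defined in Section 2.*

| Inner kernel | Least hidden degree | Level-order subtrees | Level-order subforests | Tractable ordered systems |
|---|---|---|---|---|
| $r=1$ | 1 | polynomial | polynomial | all polynomial |
| $r\ge2,\ s\le1$ | 4 | polynomial | #P-hard | some #P-hard |
| $s\ge2$ | 4 | #P-hard | #P-hard | some #P-hard |

Every kernel of degree at most three lies in the first row. Up to that degree, an order and an easy product sum can therefore replace decomposability. At degree four they cannot, unless FP = #P. We also give a hard positive definite kernel on five symbols that needs only a decay factor in place of the weights (Theorem 2). Finally, we show that the exponent in the first row cannot be independent of the hidden degree, unless FPT = #W[1] (Theorem 3).

The closest earlier results concern determinants over a fixed algebra. These are easy when the algebra is commutative modulo its radical (Chien et al., 2011) and hard otherwise (Bläser, 2015). This condition is our $r=1$, and we borrow from Chien et al. the idea of enumerating the off-diagonal steps of a triangular product. Their hardness results do not cover mapping kernels, and the subtree kernel turns out to have a different boundary: it remains easy for some kernels whose algebra is a full matrix algebra.

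The link between breadth-first reading and queues is classical (Allevi et al., 1988), and suggests that level order can be costly. Hard kernels are also known for graphs (Gärtner et al., 2003), but there the plain count of substructures is already hard. In our examples that count is easy.

## 2. Partitionable kernels and ordered mapping systems

Let $\Sigma$ be a finite alphabet and $\Gamma=\Sigma\times\Sigma$. We call the elements of $\Gamma$ *letters*, and regard two strings of equal length as one word over $\Gamma$.

**Definition 1 (Shin, 2011)** *A function $\kappa$ on $\Gamma^*$ is* partitionable *if it is a coordinate of a map $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_h):\Gamma^*\to\mathbb R^h$ for which there are matrices $\mathbf Q_i$ with*

$$\kappa_i(\omega\omega')=\boldsymbol\kappa(\omega)\,\mathbf Q_i\,\boldsymbol\kappa(\omega')^{\mathsf T}$$

*for all words $\omega,\omega'$. The least such $h$ is the* hidden degree $\mathrm{hd}(\kappa)$.

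Throughout, $\kappa$ is nonzero and rational-valued. Extend it linearly to the free algebra $\mathbb Q\langle\Gamma\rangle$. The elements $a$ with $\kappa(\omega a\omega')=0$ for all words $\omega,\omega'$ form an ideal. The quotient $A$ is the *syntactic algebra* of $\kappa$ (Reutenauer, 1980). If $\mu$ denotes the quotient map, then $\kappa=f\circ\mu$ for a linear form $f$ on $A$. The following lemma, proved in Appendix A, translates this standard notion.

**Lemma 1** *We have $\dim A=\mathrm{hd}(\kappa)$. For every field $L\supseteq\mathbb Q$, the form $f$ vanishes on no nonzero two-sided ideal of $A_L=A\otimes L$.*

We use the Wedderburn–Artin and Wedderburn–Malcev theorems in the following form (Pierce, 1982). There is a number field $L$ such that $A_L=B\oplus R$, where $R$ is a nilpotent ideal and $B$ is a subalgebra isomorphic to $\prod_i \mathrm{Mat}_{r_i}(L)$. The projections $\rho_i:A_L\to\mathrm{Mat}_{r_i}(L)$ are the irreducible representations of $A_L$.

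**Definition 2** *The* block size *and the* letter rank *of $\kappa$ are*

$$r(\kappa)=\max_i r_i,\qquad s(\kappa)=\max_i\max_{\gamma\in\Gamma}\operatorname{rank}\rho_i(\mu(\gamma)).$$

Neither changes when $L$ is enlarged. By Lemma 1,

$$s(\kappa)\le r(\kappa)\le\sqrt{\mathrm{hd}(\kappa)}.\tag{1}$$

An algebra of dimension at most two is commutative. This is why kernels of degree at most two ignore the order of their letters.

**Definition 3** *A mapping system is* ordered *if, from $x$ and $y$, we can compute in polynomial time a linearly ordered set of* items *with the following properties. Each item $p$ names a component $u_p$ of $x$ and a component $v_p$ of $y$. The members of $M_{x,y}$ correspond bijectively to a family $\mathcal S$ of sets of items, each set being read in increasing order. The system is* tractable *if the product sum*

$$P(z)=\sum_{S\in\mathcal S}\prod_{p\in S}z_p$$

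*can be evaluated at rational points in polynomial time.*

When distinct items name distinct pairs, $P$ is exactly the mapping kernel for a product kernel with arbitrary character-wise values.

Let $\gamma_p\in\Gamma$ be the pair of labels of $u_p$ and $v_p$, and let $\gamma_S$ be the word spelled by $S$. The problem $\mathrm{Eval}(M,\kappa)$ takes $x$, $y$ and rational weights $w(u,v)$, and asks for

$$K(x,y;w)=\sum_{S\in\mathcal S}\kappa(\gamma_S)\prod_{p\in S}w_p,\qquad w_p=w(u_p,v_p).$$

The weights multiply $\kappa$ by a product kernel, which does not raise the hidden degree. In the weighted hard instances below, $w$ has at most one nonzero entry in each row and column. It is therefore realized by giving each vertex a name $\nu$ and a number $c$, and using the positive definite character-wise kernel $\delta_{\nu,\nu'}cc'$.

**Example 1** Let $x,y$ be rooted ordered trees. The system $\mathsf{Forest}$ consists of the bijections between vertex sets of $x$ and $y$ that preserve ancestry and left-to-right order in both directions (Taï, 1979). The *level* of a matched pair is its number of proper ancestors in the mapping. We list the pairs by level, and from left to right within a level. This listing is invariant under isomorphism, so the system is symmetric and transitive.

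The items are the triples (level, $u$, $v$), ordered lexicographically with vertices in preorder. For preorder intervals $F$ of $x$ and $G$ of $y$, splitting at the first matched pair in preorder gives

$$P_\ell(F,G)=1+\sum_{u\in F,\,v\in G}z_{\ell,u,v}\,P_{\ell+1}(F_u^{\downarrow},G_v^{\downarrow})\,P_\ell(F_u^{\to},G_v^{\to}).$$

Here $F_u^\downarrow$ and $F_u^\to$ are the parts of $F$ strictly below $u$ and to the right of $u$, and both are intervals. Since $P=P_0(x,y)$, the system is tractable. With $w(u,v)\mu(\gamma_{\ell,u,v})$ in place of $z_{\ell,u,v}$, the same recurrence computes the *preorder* kernel for every partitionable $\kappa$.

**Example 2** The system $\mathsf{Tree}$ keeps only the mappings whose two vertex sets are nonempty and connected (Kashima & Koyanagi, 2002), again listed in level order. The items are the pairs $(u,v)$, ordered by the depth of $u$ and then lexicographically in preorder. Tractability is a special case of Lemma 3 below.

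## 3. Characterization of the tractable kernels

### 3.1. The main theorem

Hardness refers to polynomial-time Turing reductions.

**Theorem 1** *Let $\kappa$ be a fixed nonzero rational-valued partitionable kernel over a finite alphabet.*

1. *If $r(\kappa)=1$, then $\mathrm{Eval}(M,\kappa)$ is solvable in polynomial time for every tractable ordered system $M$. If $r(\kappa)\ge2$, then $\mathrm{Eval}(\mathsf{Forest},\kappa)$ is #P-hard.*
2. *If $s(\kappa)\le1$, then $\mathrm{Eval}(\mathsf{Tree},\kappa)$ is solvable in polynomial time. If $s(\kappa)\ge2$, it is #P-hard.*

By (1), every kernel of hidden degree at most three has $r=1$. Degree four reaches both of the other rows of Table 1.

**Example 3** Let $\Sigma=\{0,1\}$, and let $\kappa(\boldsymbol x,\boldsymbol y)$ be the indicator of $\boldsymbol x=\boldsymbol y\in(01)^*$. This kernel is diagonal and non-negative, hence positive definite. It is the $(1,1)$ entry of a matrix product, in which the letters $(0,0)$ and $(1,1)$ give the matrix units $E_{12}$ and $E_{21}$, and the other letters give zero. These matrices generate the simple algebra $\mathrm{Mat}_2(\mathbb Q)$. Thus $\mathrm{hd}(\kappa)=4$, $r=2$ and $s=1$.

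**Example 4** Replace $(01)^*$ with $\{00,1\}^*$. The two matrices become $E_{12}+E_{21}$ and $E_{11}$. Now $\mathrm{hd}(\kappa)=4$ and $r=s=2$.

### 3.2. Preliminaries

The first lemma lets us use weights in $L$, or in $L[\Lambda]$ for an indeterminate $\Lambda$.

**Lemma 2** *Suppose that we can evaluate a rational polynomial of degree at most $N$ at rational points. Then we can evaluate it at a point whose coordinates lie in $L[\Lambda]$ and have degree at most $D$. The time and the number of evaluations are polynomial in $N$, $D$ and the size of the point.*

*Proof.* Write $L=\mathbb Q(\theta)$, and express the coordinates as rational polynomials in $\theta$ and $\Lambda$. Treat $\theta$ as a second indeterminate, interpolate the resulting bivariate polynomial on an integer grid, and substitute $\theta$ back. □

The second lemma is the algorithm behind the middle row of Table 1. Subtrees can be summed in level order even when consecutive items interact arbitrarily.

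**Lemma 3** *Let $\mathrm{start}(p)$, $\mathrm{link}(p,q)$ and $\mathrm{end}(p)$ be arbitrary tables with values in $L$, indexed by the items of $\mathsf{Tree}$. Then*

$$\sum_{\{p_1<\dots<p_n\}\in\mathcal S}\mathrm{start}(p_1)\prod_{i=1}^{n-1}\mathrm{link}(p_i,p_{i+1})\ \mathrm{end}(p_n)$$

*is computable in polynomial time.*

*Proof.* We treat each first item $o=(u_0,v_0)$ separately. Consider the pairs $(u,v)$ in which $u$ and $v$ descend from $u_0$ and $v_0$ by the same number of steps, and call this number the level. Let $\pi(u,v)$ be the pair of parents, with the convention $\pi o=o$.

Write $p\sqsubset q$ if $p$ has smaller level than $q$, or if the levels agree and $p$ is strictly to the left of $q$ in both trees. This is a strict partial order contained in the item order. A mapping in $\mathsf{Tree}$ is an isomorphism of ordered rooted trees. Hence the mappings with first item $o$ are exactly the nonempty $\sqsubset$-chains closed under $\pi$.

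The parent map is monotone in the following sense:

$$p\sqsubseteq q,\ \text{ and }\ \pi p,\ \pi q\text{ comparable}\quad\Longrightarrow\quad\pi p\sqsubseteq\pi q.\tag{2}$$

Indeed, within one level, taking parents cannot reverse the left-to-right order. If $p$ has smaller level than $q$, then either $\pi p$ has smaller level than $\pi q$, or both equal $o$.

A *filling* of a pair $(a,b)$ is a sequence of chains $C_0,C_1,\dots$ such that $C_j$ begins at $\pi^ja$, ends at $\pi^jb$, and satisfies $\pi(C_j)\subseteq C_{j+1}$. All sufficiently late chains equal $\{o\}$. The weight of a filling is the product of the links between consecutive elements of its chains. Let $F(a,b)$ be the total weight of all fillings.

Let $S$ be a mapping with first item $o$ and last item $b$. Cut it at the ancestors of $b$:

$$C_j=\{p\in S:\ \pi^{j+1}b\sqsubseteq p\sqsubseteq\pi^jb\}.$$

By (2), this is a filling of $(\pi b,b)$. Conversely, the chains of such a filling join end to end into a $\pi$-closed chain with last item $b$. The two operations are mutually inverse and preserve the links. The contribution of $o$ is therefore

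$$\mathrm{start}(o)\sum_bF(\pi b,b)\,\mathrm{end}(b).$$

Clearly $F(a,a)=1$. For $a\ne b$, we claim that

$$F(a,b)=\sum_{a\sqsubset c\sqsubseteq b}\mathrm{link}(a,c)\,F(\pi a,\pi c)\,F(c,b).\tag{3}$$

Given a filling, let $c$ be the second element of $C_0$. Then $\pi^jc$ belongs to $C_j$, and cuts it into a left chain and a right chain that share this element. By (2), $\pi$ maps left chains into left chains and right chains into right chains. The right chains form a filling of $(c,b)$. The left chain of $C_0$ is $\{a,c\}$, and the remaining left chains form a filling of $(\pi a,\pi c)$. Conversely, any two such fillings glue to a filling of $(a,b)$ whose second element is $c$. This proves (3).

Each pair on the right of (3) has either an earlier second coordinate, or the same second coordinate and a later first one. With $N$ items, (3) thus computes $F$ in $O(N^3)$ operations. Each value is a sum of at most exponentially many products of polynomially many links, so it has polynomial bit length. □

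For the lower bounds, fix a representation $\rho=\rho_i$ with $r_i\ge2$. Let $e_{ab}$ be the matrix units of the corresponding factor of $B$. Put $e=e_{11}+e_{22}$, and let $J$ be the two-sided ideal of $A_L$ generated by $e_{11}$. It contains every $e_{ab}$. The next lemma is proved in Appendix B.

**Lemma 4**

1. *There are nonempty words $\omega_1,\dots,\omega_H$ such that $J$ lies in the $L$-span of the $\mu(\omega_i)$.*
2. *Given $z\in A_L$ with $\rho(z)\neq0$, we can compute $a,a'\in J$ with $aza'=e_{11}$ in polynomial time. If $\operatorname{rank}\rho(z)\ge2$, we can instead obtain $aza'=e$.*
3. *Given $\ell\ge0$, we can compute, in time polynomial in $\ell$, words $\tau,\tau'$ of length $\ell$ and $a,a'\in J$ such that $f(\mu(\tau)ae_{11}a')=1$ and $\rho(\mu(\tau'))\neq0$.*

We reduce from computing the number $\mathrm{ind}(G)$ of independent sets of a graph, which is #P-hard (Valiant, 1979). Let $G$ have vertices $1,\dots,n$ and edges $1,\dots,m$, with $m\ge1$. If edge $t$ joins $i<i'$, put

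$$X_{t,i,0}=e_{11},\quad X_{t,i,1}=e_{12},\quad X_{t,i',0}=e_{11}+e_{21},\quad X_{t,i',1}=e_{11},$$

and put $X_{t,j,0}=X_{t,j,1}=e$ for all other $j$. For $\sigma\in\{0,1\}^n$, checking the four cases gives

$$Z_t(\sigma):=\prod_{j=1}^nX_{t,j,\sigma_j}=\begin{cases}0,&\text{if }\sigma_i=\sigma_{i'}=1,\\ e_{11},&\text{otherwise.}\end{cases}\tag{4}$$

### 3.3. A proof of the upper bounds in Theorem 1

Let $h=\mathrm{hd}(\kappa)$, and let $N$ be the number of items. Let $A_L$ act on itself by left multiplication, and choose a basis adapted to a composition series. This gives

$$\kappa(\gamma_1\cdots\gamma_n)=\xi^{\mathsf T}T(\gamma_1)\cdots T(\gamma_n)\,\eta,$$

where the $h\times h$ matrices $T(\gamma)$ are block upper triangular, and each diagonal block is $\rho_i(\mu(\gamma))$ for some $i$.

When we expand the product by blocks, the block index never decreases. A *schedule* records where it increases. It consists of block indices $i_0<\dots<i_d$ and items $q_1<\dots<q_d$, which we call *switches*. There are at most $2^h(N+1)^{h-1}$ schedules.

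Given a schedule, let $T_{q_j}$ be the $(i_{j-1},i_j)$ block of $T(\gamma_{q_j})$. For any other item $p$, let $T_p$ be the $(i_j,i_j)$ block of $T(\gamma_p)$, where $j$ is the number of switches before $p$. Then $K(x,y;w)$ is the sum, over all schedules, of

$$\sum_{S\in\mathcal S:\ q_1,\dots,q_d\in S}\ \xi_{i_0}^{\mathsf T}\Big(\prod_{p\in S}w_pT_p\Big)\eta_{i_d}.\tag{5}$$

It suffices to compute (5) in polynomial time.

**Case $r=1$.** All the $T_p$ are scalars. Put $z_p=w_pT_p$, and let $z^Q$ be $z$ with the coordinates in $Q$ set to zero. By inclusion and exclusion, (5) equals

$$\xi_{i_0}\eta_{i_d}\sum_{Q\subseteq\{q_1,\dots,q_d\}}(-1)^{|Q|}P(z^Q).$$

Tractability and Lemma 2 give each term.

**Case $s\le1$ and $M=\mathsf{Tree}$.** Every $T_p$ has rank at most one, except possibly at the switches. Write the matrix of each switch as a sum of $h$ matrices of rank at most one, and expand (5) into at most $h^h$ sums. In each sum we can write $T_p=\boldsymbol a_p\boldsymbol b_p^{\mathsf T}$ for every item. For $p<q$, put

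$$\mathrm{start}(p)=w_p\,\xi_{i_0}^{\mathsf T}\boldsymbol a_p,\qquad \mathrm{link}(p,q)=w_q\,\boldsymbol b_p^{\mathsf T}\boldsymbol a_q,\qquad \mathrm{end}(p)=\boldsymbol b_p^{\mathsf T}\eta_{i_d}.$$

We use these formulas when no switch lies, respectively, strictly before $p$, strictly between $p$ and $q$, or strictly after $p$. In these cases the dimensions agree. Otherwise we set the entry to zero, which removes exactly the mappings that miss a switch. Lemma 3 now computes the sum. □

### 3.4. A proof of the lower bounds in Theorem 1

In both constructions, $x$ and $y$ have the same vertex set. A vertex *carries* a letter $(a,b)$ when its label is $a$ in $x$ and $b$ in $y$. Pairs of different vertices get weight zero, so a contributing mapping is just a set of vertices. Alternatives are arranged in opposite orders in the two trees, so that a mapping can use at most one of them. The highest power of $\Lambda$ then selects the mappings that use one alternative completely.

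**Subforests.** We prove a statement that we will also use in Section 4.

**Lemma 5** *Let $\omega_1,\dots,\omega_H$ be nonempty words. For $t\le m$, $j\le n$ and $0\le b<q$, let an element $X_{t,j,b}=\sum_ic_{t,j,b,i}\,\mu(\omega_i)$ be given by its coefficients in $L$. Then computing*

$$\sum_{\sigma\in\{0,\dots,q-1\}^n}f\Big(\prod_{t=1}^m\prod_{j=1}^nX_{t,j,\sigma_j}\Big)\tag{6}$$

*reduces to $\mathrm{Eval}(\mathsf{Forest},\kappa)$, in time polynomial in the size of the words and coefficients.*

*Proof.* For each $(t,j,b,i)$, make a *brick*: a row of sibling vertices that carry the letters of $\omega_i$. For each $(j,b)$, stack the bricks into a *tower*, in which the vertices of each brick are the children of the first vertex of the brick above.

In $x$, the bricks of a tower run from the top by increasing $t$, and by increasing $i$ for equal $t$. The towers hang from a common root by increasing $j$, and by increasing $b$ for equal $j$. The tree $y$ is the same, except that $i$ and $b$ decrease.

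Let $D=\max_i|\omega_i|$. Give the root weight zero. Give the first vertex of a brick the weight $c_{t,j,b,i}\Lambda^{D-|\omega_i|+1}$, and its other vertices the weight $\Lambda$. Every vertex of a brick has positive degree in $\Lambda$, and a whole brick has degree $D$.

Mappings preserve postorder. Within a tower, all vertices of a lower brick precede all vertices of a higher brick in postorder. Hence a mapping cannot meet two bricks that differ only in $i$. Nor can it meet two towers with the same $j$. Its degree is therefore at most $nmD$. Equality holds exactly when it chooses one tower $\sigma_j$ for each $j$, and one whole brick of that tower for each $t$.

Every such choice is a mapping, because the chosen bricks have the same relative positions in both trees. Its level $t-1$ consists of the bricks chosen for $(t,1),\dots,(t,n)$, in this order. Summing over the choices of bricks shows that the coefficient of $\Lambda^{nmD}$ is (6). Lemma 2 extracts it. □

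Now assume $r(\kappa)\ge2$, and take the elements of (4). Lemma 4(3) with $\ell=0$ gives $a,a'$ with $f(ae_{11}a')=1$. Multiply each $X_{1,1,b}$ on the left by $a$, and each $X_{m,n,b}$ on the right by $a'$. All the elements lie in $J$, so Lemma 4(1) allows us to apply Lemma 5. By (4), the sum (6) equals $\mathrm{ind}(G)$. This proves part 1.

**Subtrees.** A connected mapping cannot skip the unused bricks of a tower. Instead, we run a path through all the levels and attach the alternatives to its sides. The matrix product must then pass through a letter on this path, and this is where the letter rank matters.

Choose $\rho$ and a letter $\gamma$ with $\operatorname{rank}\rho(\mu(\gamma))\ge2$. Lemma 4 provides a word $\tau$ of length $4n+1$, a word $\tau'$ of length $3n$, and elements $a,a',g,g',g_1,g'_m$ of $J$ such that

$$a\,\mu(\gamma)\,a'=e,\qquad g'\mu(\tau')\,g=e_{11},\qquad f\big(\mu(\tau)\,g_1e_{11}g'_m\big)=1.\tag{7}$$

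Put $g_t=g$ for $t>1$ and $g'_t=g'$ for $t<m$. With the unmodified elements of (4), define

$$Y_{t,j,b}=X_{t,j,b}\,a,\qquad Y'_{t,j,b}=a'.$$

Then multiply $Y_{t,1,b}$ on the left by $g_t$, and $Y'_{t,n,b}$ on the right by $g'_t$. All these elements lie in $J$. Since $X_{t,j,b}\,e=X_{t,j,b}$, we have

$$\prod_{j=1}^nY_{t,j,\sigma_j}\,\mu(\gamma)\,Y'_{t,j,\sigma_j}=g_tZ_t(\sigma)g'_t.\tag{8}$$

The root of $x$ has $2n$ children, called *heads*, in the order $(1,0),(1,1),\dots,(n,0),(n,1)$. Below each head we build a *branch* in $m$ stages. Initially the head is the current vertex. In stage $t$, the current vertex receives the following children, from left to right.

- There are $H$ *left selectors*. The children of the $i$-th are leaves that spell $\omega_i$.
- There is one *middle vertex*. Its only child carries $\gamma$ and becomes the current vertex.
- There are $H$ *right selectors*, with leaves as on the left.

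We obtain $y$ by reversing each group of $H$ selectors, and by exchanging the branches $(j,0)$ and $(j,1)$ for each $j$.

The remaining letters are assigned as follows. The root carries the first letter of $\tau$, and both heads for $j$ carry letter $j+1$. Divide the other $3n$ letters of $\tau$ into consecutive triples. In stage 1 of both branches for $j$, all left selectors carry the first letter of the $j$-th triple, the middle vertex carries the second, and all right selectors carry the third. Every later stage uses the $j$-th triple of $\tau'$ in the same way.

Expand $Y_{t,j,b}=\sum_ic_i\mu(\omega_i)$ by Lemma 4(1). In stage $t$ of branch $(j,b)$, give the $i$-th left selector the weight $c_i\Lambda^{D+1-|\omega_i|}$, where again $D=\max_i|\omega_i|$. Weight the right selectors in the same way from $Y'_{t,j,b}$. Every other vertex has weight $\Lambda$. A selector together with its leaves then has degree $D+1$.

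Because of the reversals, a mapping meets at most one branch for each $j$, and at most one selector subtree in each group. Its degree is therefore at most

$$\Delta=1+n\big(1+m(2D+4)\big).$$

Equality holds exactly when it contains the root and, for each $j$, the whole central path of one branch $\sigma_j$ with one complete selector subtree from each group of that branch. Every such set is connected and is ordered identically in both trees, so it belongs to $\mathsf{Tree}$.

In such a mapping, levels $0,1,2$ together spell $\tau$, and level $2t$ spells $\tau'$ for $t>1$, whatever the choices are. Level $2t+1$ spells a word $\omega_i\gamma\omega_{i'}$ for each $j$ in turn. Its weighted sum over the selectors is (8). The coefficient of $\Lambda^\Delta$ is thus

$$\sum_{\sigma\in\{0,1\}^n}f\Big(\mu(\tau)\,g_1Z_1(\sigma)g_1'\prod_{t=2}^m\mu(\tau')\,g_tZ_t(\sigma)g'_t\Big).$$

By (4) and (7), a term equals one if $\sigma$ is an independent set, and zero otherwise. Lemma 2 extracts this coefficient, which completes the proof of Theorem 1. □

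## 4. How far the lower bounds reach

### 4.1. Removing the weights

Theorem 1 uses weights in order to treat every kernel. For a suitable kernel, much less is needed. Let $I$ and $U$ be the $2\times2$ identity and all-ones matrices, and take the alphabet

$$\Sigma=\{U,\ I,\ E_{11},\ E_{12},\ E_{11}+E_{21}\}.$$

Writing $\circ$ for the entrywise product, define

$$\kappa_\star(\boldsymbol x,\boldsymbol y)=\big[(x_1\circ y_1)\cdots(x_k\circ y_k)\big]_{11}.$$

Expanding the matrix product writes $\kappa_\star$ as a sum of terms $\phi(\boldsymbol x)\phi(\boldsymbol y)$, one for each sequence of indices. It is therefore positive definite, and so are its mapping kernels for our two transitive systems (Shin & Kuboyama, 2008). Its letters generate $\mathrm{Mat}_2(\mathbb Q)$, so its hidden degree is four.

**Theorem 2** *Let $K_\lambda(x,y)=\sum_{S\in\mathcal S}\lambda^{|S|}\kappa_\star(\gamma_S)$.*

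1. *Suppose that a positive integer $\lambda$, written in binary, is part of the input. For both $\mathsf{Forest}$ and $\mathsf{Tree}$, computing $K_\lambda$ is #P-hard, and approximating it within any constant factor is NP-hard.*
2. *For $\mathsf{Tree}$, computing $K_1$ is #P-hard.*

*Proof.* In both trees the root has $n$ children. In $x$, a path of $m$ vertices hangs from each child, and all labels are $U$. In $y$, the root and its children have label $I$. Two paths hang from its $j$-th child, labeled $X_{1,j,b},\dots,X_{m,j,b}$ for $b=0,1$, as in (4) with $e=I$.

Every root-to-leaf path in either tree has $m+2$ vertices, so a mapping that covers $x$ preserves depth. It matches the children of the roots in order, and chooses one path $\sigma_j$ for each $j$. By (4), the coefficient of $\lambda^{|x|}$ is $\mathrm{ind}(G)$. Interpolation gives #P-hardness.

All coefficients are non-negative, and their sum is at most $2^{2|x|+|y|}$. Taking this number as $\lambda$ gives

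$$\mathrm{ind}(G)\le\lambda^{-|x|}K_\lambda(x,y)\le\mathrm{ind}(G)+1.$$

Approximating $\mathrm{ind}(G)$ is NP-hard by the standard blow-up. Take a graph with $k$ vertices and independence number $\alpha$, and replace each vertex with $2k$ non-adjacent twins. The count then lies between $(4^k-1)^\alpha$ and $2^k(4^k-1)^\alpha$. For large $k$, a constant-factor approximation determines $\alpha$.

For part 2, let $x_i$ and $y_j$ be the subtrees at the children of the roots. The sum over the mappings that contain both roots is

$$K_1(x,y)-\sum_iK_1(x_i,y)-\sum_jK_1(x,y_j)+\sum_{i,j}K_1(x_i,y_j).$$

These mappings preserve depth. Extend every path by $k$ vertices, labeled $U$ in $x$ and $I$ in $y$. The new vertices contribute identity matrices. Hence an original mapping that contains both roots and $\ell$ leaves of $x$ is now counted $(k+1)^\ell$ times. Interpolation in $k$ isolates $\ell=n$, and these are the mappings that cover $x$. □

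### 4.2. The growth of the exponent

The algorithm for $r=1$ examines up to $2^h(N+1)^{h-1}$ schedules. One might hope for an overhead that depends on $h$ alone, as in the decomposable case.

**Theorem 3** *For every $d\ge2$, there is a positive definite partitionable kernel $\kappa_d$ with $r(\kappa_d)=1$ and $\mathrm{hd}(\kappa_d)\le\binom{d+2}2$ such that counting the $d$-cliques of an $m$-vertex graph reduces to $\mathrm{Eval}(\mathsf{Forest},\kappa_d)$ in time polynomial in $m$ and $d$.*

Counting $d$-cliques is #W[1]-complete (Flum & Grohe, 2004). Thus, unless FPT = #W[1], no single algorithm evaluates all these kernels in time $\Phi(d)N^{O(1)}$, where $\Phi$ is computable and $N$ is the input size.

*Proof.* The symbols are the matrix units $E_{ab}$ with $0\le a\le b\le d$. A pair of equal symbols stands for that matrix, and any other pair stands for zero. Let $\kappa_d$ be the $(0,d)$ entry of the product. This kernel is diagonal and non-negative. Its algebra is a quotient of the upper triangular matrices, which gives the claims on $r$ and $\mathrm{hd}$. Lemma 5, with one-letter words and $q=3$, computes (6) for arbitrary rational upper triangular matrices.

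For $j=1$, let $X_{t,1,0}=I+\sum_{a=1}^dE_{a-1,a}$ for all $t$, and let the other two choices be zero. All matrices with $j>1$ will be diagonal. The $(0,d)$ entry then expands over the sequences $t_1<\dots<t_d$ of steps at which the index increases. The diagonal matrices of step $t$ are read at the index $\varphi(t)=|\{a:t_a\le t\}|$.

Write $[\cdot]$ for an indicator. Since

$$[t_a=u]=[\varphi(u)\ge a]-[\varphi(u-1)\ge a],$$

we can produce the factor $2^{[t_a=u]}$ with diagonal matrices. At the indices $\ge a$, use the entry $2$ in step $u$, and the entry $1/2$ in step $u-1$ if $u>1$. All other entries are one.

Introduce one value of $j$ for each $a<a'$ and each pair $u<u'$ of non-adjacent vertices. Let its three choices produce $V=2^{[t_a=u]}$, $V'=2^{[t_{a'}=u']}$ and $-VV'$. Their sum is $1-[t_a=u][t_{a'}=u']$. The product of these sums is the indicator that $\{t_1,\dots,t_d\}$ is a clique, so (6) counts the $d$-cliques. □

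## 5. Future work

Theorem 1 classifies the weighted problems. Its algorithms also apply without weights, but we have proved unweighted hardness only for $\kappa_\star$ on subtrees. A classification of the unweighted problems remains open. It would also be useful to know the least overhead at hidden degree three, for which we give only a polynomial bound.

## Appendix A. A proof of Lemma 1

The dimension of $A$ is the rank of the matrix $(\kappa(\omega\tau\omega'))$, whose rows are indexed by words $\tau$ and whose columns are indexed by pairs $(\omega,\omega')$. Its entries are rational, so its rank is the same over every field containing $\mathbb Q$.

If $\kappa$ belongs to a partitionable family $\boldsymbol\kappa$ of size $h$, two applications of Definition 1 show that every column is a linear function of $\boldsymbol\kappa(\tau)$. Hence $\dim A\le h$. Conversely, choose coordinates on $A$, one of which is $f$. Multiplication in $A$ is bilinear, so the coordinates of $\mu$ form a partitionable family of size $\dim A$.

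By the definition of $A$, the linear map $a\mapsto\big(f(\mu(\omega)a\mu(\omega'))\big)_{\omega,\omega'}$ is injective. It remains injective over $L$, which proves the second assertion. □

## Appendix B. A proof of Lemma 4

(1) Let $A^+$ be the $L$-span of the images of the nonempty words. It is an ideal of codimension at most one, so it contains all commutators. In particular, it contains $e_{12}=e_{11}e_{12}-e_{12}e_{11}$, and hence $e_{11}=e_{12}e_{21}$. Thus $J\subseteq A^+$, and finitely many words span $A^+$.

(2) Let $\varepsilon$ be the target, $e_{11}$ or $e$. By the rank assumption, Gaussian elimination gives $a_0,a'$ in the matrix factor of $B$ with $\rho(a_0za')=\rho(\varepsilon)$. Replacing them with $\varepsilon a_0$ and $a'\varepsilon$, we obtain $a_0za'=\varepsilon-\nu$ with $\nu\in\varepsilon R\varepsilon$. Since $\nu^h=0$ for $h=\dim A$, the element

$$a=(\varepsilon+\nu+\dots+\nu^{h-1})\,a_0$$

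satisfies $aza'=\varepsilon$. Both $a$ and $a'$ lie in $J$.

(3) The ideal $J$ is generated by an idempotent, so $J=J^2$. By (1),

$$J\subseteq A^+J\subseteq\sum_{\gamma\in\Gamma}\mu(\gamma)J.$$

Let $\psi$ be either $f$ or $\rho$. We have $\psi(J)\ne0$, by Lemma 1 in the first case and by $\rho(e_{11})\neq0$ in the second. If $\psi(\mu(\tau)J)\neq0$, the inclusion gives a letter $\gamma$ with $\psi(\mu(\tau\gamma)J)\ne0$. We can therefore extend the empty word $\ell$ times, testing each letter against a fixed basis of $J$. The numbers involved have $O(\ell+1)$ bits.

For $\psi=\rho$, this gives $\tau'$. For $\psi=f$, it gives $\tau$ with $f(\mu(\tau)J)\ne0$. Then $f(\mu(\tau)be_{11}b')\ne0$ for some elements $b,b'$ of a fixed basis of $A_L$. Take $a=be_{11}$ and $a'=e_{11}b'$, and rescale $a$. □
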